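# Symmetric Equilibria in Stochastic Games from One Vector of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich proved that a discounted stochastic game with a generalized symmetry has a symmetric best response function and a symmetric Nash equilibrium. We give a short proof of both statements under the same hypotheses. Each action receives a nonnegative weight. The proportions of the weights are a strategy, and their total is a guess at its value. One explicit update maps a polytope of symmetric weights into itself, and its fixed-point equation is the optimality condition. The only outside result used is Brouwer's theorem.

## 1 Introduction and Background

In *Generalized Symmetry in Stochastic Games*, Zinkevich allows one player's situation in one state to be equivalent to another player's situation in another state. The equivalence need not come from a relabeling of the whole game. He shows that symmetric play always has a symmetric best response, and that some equilibrium is symmetric.

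His proof works with the best response correspondence. To show that it is symmetric, he builds an auxiliary Markov decision process (MDP) and applies a theorem of Zinkevich and Balch (2001). To find a fixed point, he takes its upper semi-continuity from Filar and Vrieze (1997) and proves a symmetric version of Kakutani's theorem.

None of these steps is needed. Suppose that a player has $m$ actions in some state and puts a weight $w(b)\ge 0$ on each action $b$. Read the total $v=\sum_b w(b)$ as the player's guess at the value of the state, and $w(b)/v$ as the probability of playing $b$. Let $Q(b)$ be the payoff of $b$ when the next state is priced at its guessed value. Now update the weights by

$$w(b)\ \longmapsto\ \max\Big\{0,\ w(b)+\frac{Q(b)-v}{m}\Big\}.$$

The weights stay fixed exactly when no action pays more than $v$ and every action in use pays $v$. In that case the guesses are correct and the strategy is optimal. The update treats equivalent actions alike, and the step size $1/m$ keeps the totals in a fixed interval. Brouwer's theorem therefore gives a symmetric fixed point.

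## 2 Related Work

Nash (1951) found symmetric equilibria of games in strategic form by restricting a continuous map to symmetric profiles, and we follow that plan. For dynamic games with interchangeable players, symmetric equilibria were obtained by Doraszelski and Satterthwaite (2010) in a model of industry dynamics, and by Höfer, Soner and Yılmaz (2025) for a finite horizon with unique optimal controls. For generalized symmetries, the only earlier proof we know is Zinkevich's.

The other natural competitors are the existence proofs without symmetry. Fink (1964) and Takahashi (1964) use Kakutani's theorem; see Filos-Ratsikas et al. (2021) for an account of Takahashi's argument. Adapting these proofs means checking that a correspondence has a closed graph and convex values, and finding a symmetric point in each value. Deng et al. (2021) apply Brouwer's theorem to a version of Nash's map. They need continuity of the infinite-horizon value in the strategies, and a separate argument that all gains vanish at a fixed point. Either route also needs a symmetry calculation and an optimality test, such as our Lemmas 1 and 2. In our proof, the work beyond those two lemmas is to check that one explicit map preserves a polytope.

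Several ingredients are borrowed:

- Treating values as unknowns alongside strategies is Takahashi's approach.
- Unnormalized strategies whose scale records a payoff are familiar from Lemke and Howson (1964). Kohlberg and Mertens (1986) encode a strategy and its payoffs in one vector in a different way, and Govindan and Wilson (2009) extend the resulting computational method to stochastic games.
- Writing a complementarity condition as $w=\max\{0,w+\delta\}$ is standard (Eaves, 1971). Gul, Pearce and Stacchetti (1993) use a related projection map for games.
- Lemma 1 condenses the calculations in Zinkevich's Lemmas 1–5. It keeps his device of drawing a full joint action and overwriting one coordinate.
- Lemma 2 is the usual verification argument of discounted dynamic programming (Blackwell, 1965).

Both lemmas are proved in full below. Our contribution is the map of Section 8 and its invariant polytope, in which the total weight serves as the continuation value. We have not seen this construction elsewhere.

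## 3 Stochastic Games

**Definition 1.** A *stochastic game* has players $1,\dots,n$, a finite set of states $\mathcal S$, and a discount factor $\gamma\in[0,1)$. In state $s$, player $p$ has a finite nonempty action set $\mathcal A_p(s)$. A joint action $a\in\mathcal A(s)=\prod_p\mathcal A_p(s)$ pays player $p$ the reward $R_p(s,a)\in\mathbb R$ and leads to state $t$ with probability $T(s,a,t)$.

The letter $a$ always denotes a joint action, and $b$ the action of one player. We call $(s,p)$ a *situation*, $(s,p,a)$ a *joint move*, and $(s,p,b)$ with $b\in\mathcal A_p(s)$ a *move*. Replacing coordinate $p$ of $a$ by $b$ gives the joint action $a|_pb$.

**Definition 2.** A *strategy* $\sigma_p$ assigns to each state $s$ a probability distribution $\sigma_p(s,\cdot)$ on $\mathcal A_p(s)$. A *profile* $\sigma=(\sigma_1,\dots,\sigma_n)$ plays $a$ in state $s$ with probability $\sigma(s,a)=\prod_i\sigma_i(s,a_i)$. Replacing $\sigma_p$ by the strategy $\rho$ gives the profile $\sigma|_p\rho$.

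**Definition 3.** A profile $\sigma$ has transition matrix $P_{st}=\sum_a\sigma(s,a)T(s,a,t)$ and gives player $p$ the reward vector $r(s)=\sum_a\sigma(s,a)R_p(s,a)$. Its *value* for $p$ is

$$V_{\sigma,p}=\sum_{k\ge0}\gamma^kP^kr\ \in\ \mathbb R^{\mathcal S}.$$

**Definition 4.** A profile $\sigma$ is a *best response* to a profile $\tau$, written $\sigma\in BR(\tau)$, if $V_{\tau|_p\sigma_p,\,p}\ge V_{\tau|_p\rho,\,p}$ in every state, for every player $p$ and every strategy $\rho$ of $p$. It is a *Nash equilibrium* if $\sigma\in BR(\sigma)$.

## 4 Symmetry

The next two definitions are Zinkevich's, in shorter notation. We write $\sim$ for each of his three relations $E_{\mathcal S}$, $E_{\mathcal A}$ and $E_{\mathcal A^*}$.

**Definition 5.** A *symmetry* consists of equivalence relations on situations, on joint moves and on moves, with these properties.

1. If $(s,p)\sim(s',p')$, some bijection $g:\mathcal A(s)\to\mathcal A(s')$ satisfies $(s,p,a)\sim(s',p',g(a))$ for all $a$.
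2. If $(s,p)\sim(s',p')$, some bijection $f:\mathcal A_p(s)\to\mathcal A_{p'}(s')$ satisfies $(s,p,b)\sim(s',p',f(b))$ for all $b$.
3. If $(s,p,a)\sim(s',p',a')$, some permutation $h$ of the players satisfies $(s,i,a_i)\sim(s',h(i),a'_{h(i)})$ for all $i$.
4. If $(s,p,a)\sim(s',p',a')$ and $(s,p,b)\sim(s',p',b')$, then $(s,p,a|_pb)\sim(s',p',a'|_{p'}b')$.
5. If $(s,p,b)\sim(s',p',b')$, then $(s,p)\sim(s',p')$.
6. If $(s,p,a)\sim(s',p',a')$, then $(s,p)\sim(s',p')$.

**Definition 6.** A function on situations, joint moves or moves is *symmetric* if it is constant on equivalence classes. This applies to a profile, viewed as the function $(s,p,b)\mapsto\sigma_p(s,b)$. The game is *symmetric* if $(s,p,a)\sim(s',p',a')$ implies

$$R_p(s,a)=R_{p'}(s',a')\qquad\text{and}\qquad\sum_{t:\,(t,p)\in C}T(s,a,t)=\sum_{t:\,(t,p')\in C}T(s',a',t)\tag{1}$$

for every equivalence class $C$ of situations.

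Zinkevich states the second equality only for classes that contain a situation of $p$. This is the same condition: exchanging the two joint moves covers classes that contain a situation of $p'$, and for all other classes both sums are empty.

**Theorem 1 (Zinkevich).** *In a symmetric stochastic game:*

1. *The best response function is symmetric. That is, $BR(\tau)$ contains a symmetric profile whenever $\tau$ is symmetric.*
2. *Some Nash equilibrium is symmetric.*

After an example, Section 6 shows that looking one step ahead preserves symmetry, and Section 7 gives a test for best responses. Section 8 finds weights that pass the test, which proves both parts at once.

## 5 An Example of Symmetry

Take the fruit-selling game of Zinkevich and Balch (2001), with $\gamma=0$ and rewards rescaled. Two stores each choose apples or oranges. Both receive $2$ if their choices differ and $1$ otherwise. Exchanging the stores is a symmetry, so symmetric weights are a single pair $(x,y)$ shared by both.

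The guessed value is $x+y$. Against the mixture given by these weights, apples pay $(x+2y)/(x+y)$ and oranges pay $(2x+y)/(x+y)$. At $x=y=3/4$ all three numbers equal $3/2$, so the update leaves the weights fixed. This one pair records both the equilibrium strategy $(1/2,1/2)$ and its value $3/2$.

## 6 Symmetric One-Step Payoffs

For a profile $\tau$ and any real function $v$ on situations, define

$$u_v(s,p,a)=R_p(s,a)+\gamma\sum_tT(s,a,t)\,v(t,p),$$

$$Q_{\tau,v}(s,p,b)=\sum_{a\in\mathcal A(s)}\tau(s,a)\,u_v(s,p,a|_pb).$$

Thus $Q_{\tau,v}$ is the payoff of a move when the other players follow $\tau$ and the next situation is priced by $v$.

**Lemma 1.** *In a symmetric game, if $\tau$ and $v$ are symmetric, then so is $Q_{\tau,v}$.*

*Proof.* Group the terms of $\sum_t T(s,a,t)v(t,p)$ by the class of $(t,p)$. Since $v$ is constant on each class, (1) shows that $u_v$ is symmetric.

Let $(s,p,b)\sim(s',p',b')$. Properties 5 and 1 give a bijection $g$ with $(s,p,a)\sim(s',p',g(a))$ for all $a$. By property 3, the products $\tau(s,a)$ and $\tau(s',g(a))$ have the same factors up to order. By property 4, $u_v(s,p,a|_pb)=u_v(s',p',g(a)|_{p'}b')$. So $g$ matches the sums $Q_{\tau,v}(s,p,b)$ and $Q_{\tau,v}(s',p',b')$ term by term. ∎

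## 7 A Test for Best Responses

**Lemma 2.** *Let $\sigma,\tau$ be profiles and $v$ a function on situations. Suppose that every move satisfies*

$$Q_{\tau,v}(s,p,b)\le v(s,p),\quad\text{with equality if }\sigma_p(s,b)>0.\tag{2}$$

*Then $\sigma\in BR(\tau)$.*

*Proof.* Fix a player $p$ and a strategy $\rho$ of $p$. Let $P$ and $r$ be the transition matrix and $p$'s reward vector under $\tau|_p\rho$, and put $x=v(\cdot,p)$. Averaging (2) over $b$ with probabilities $\rho(s,b)$ gives $r+\gamma Px\le x$. Since $P$ is stochastic and $\gamma<1$,

$$V_{\tau|_p\rho,\,p}=\sum_{k\ge0}\gamma^kP^kr\ \le\ \sum_{k\ge0}\gamma^kP^k(x-\gamma Px)=x.$$

For $\rho=\sigma_p$, equality holds throughout. ∎

## 8 Symmetric Weights

**Theorem 2 (Brouwer).** *Every continuous map from a nonempty compact convex subset of $\mathbb R^d$ into itself has a fixed point.*

This is proved, for example, in Border (1985).

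*Proof of Theorem 1.* Apply one increasing affine map to all rewards so that they lie in $[1-\gamma,\,2(1-\gamma)]$. This preserves symmetry and best responses. Now, whenever $v$ takes values in $[1,2]$, so do $u_v$ and $Q_{\tau,v}$.

Let $K$ be the set of symmetric functions $w\ge0$ on moves whose totals

$$v_w(s,p)=\sum_{b\in\mathcal A_p(s)}w(s,p,b)$$

all lie in $[1,2]$. This set is compact and convex. Put $m(s,p)=|\mathcal A_p(s)|$. The functions $m$ and $v_w$ are symmetric by property 2. By property 5, they remain symmetric when viewed as functions on moves that ignore $b$. Hence $1/m\in K$, and $\sigma_w=w/v_w$ is a symmetric profile for every $w\in K$.

For part 1, let $\tau_w=\tau$ be the given symmetric profile. For part 2, let $\tau_w=\sigma_w$. In both cases define, move by move,

$$F(w)=\max\Big\{0,\ w+\frac{Q_{\tau_w,v_w}-v_w}{m}\Big\}.$$

The map $F$ is continuous on $K$, because $v_w\ge1$ and $Q_{\tau,v}$ is a polynomial in $(\tau,v)$. The function $F(w)$ is nonnegative, and it is symmetric by Lemma 1. Since $1\le Q_{\tau_w,v_w}\le2$,

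$$w+\frac{1-v_w}{m}\ \le\ F(w)\ \le\ w+\frac{2-v_w}{m},$$

where the second inequality also uses that its right side is nonnegative. Summing over the $m$ actions of a situation gives $1\le v_{F(w)}\le2$. So $F$ maps $K$ into $K$, and it has a fixed point $w$.

The equation $w=F(w)$ says that $Q_{\tau_w,v_w}\le v_w$, with equality wherever $w>0$. This is (2), so $\sigma_w\in BR(\tau_w)$ by Lemma 2. In part 1, $\sigma_w$ is a symmetric best response to $\tau$. In part 2, it is a symmetric Nash equilibrium. ∎

## 9 Conclusion

Both parts of Zinkevich's theorem follow from one fixed-point argument once a strategy and its value are stored in the same vector. Symmetry only has to be checked for a single step of play, and the infinite horizon enters the argument through one telescoping sum. The proof needs no set-valued fixed-point theorem, no existence theory for MDPs, and no continuity of the value function. When all three relations are equality, Lemma 1 is trivial, and Sections 7 and 8 give a short proof of Fink's theorem that every finite discounted stochastic game has a stationary equilibrium.

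## References

Blackwell, D. (1965). Discounted dynamic programming. *Annals of Mathematical Statistics*, 36, 226–235.

Border, K. C. (1985). *Fixed Point Theorems with Applications to Economics and Game Theory.* Cambridge University Press.

Deng, X., Li, N., Mguni, D., Wang, J., & Yang, Y. (2021). On the complexity of computing Markov perfect equilibrium in general-sum stochastic games. arXiv:2109.01795.

Doraszelski, U., & Satterthwaite, M. (2010). Computable Markov-perfect industry dynamics. *RAND Journal of Economics*, 41, 215–243.

Eaves, B. C. (1971). On the basic theorem of complementarity. *Mathematical Programming*, 1, 68–75.

Filar, J., & Vrieze, K. (1997). *Competitive Markov Decision Processes.* Springer.

Filos-Ratsikas, A., Hansen, K. A., Høgh, K., & Hollender, A. (2021). FIXP-membership via convex optimization: Games, cakes, and markets. arXiv:2111.06878.

Fink, A. M. (1964). Equilibrium in a stochastic n-person game. *Journal of Science of the Hiroshima University, Series A-I*, 28, 89–93.

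Govindan, S., & Wilson, R. (2009). Global Newton method for stochastic games. *Journal of Economic Theory*, 144, 414–421.

Gul, F., Pearce, D., & Stacchetti, E. (1993). A bound on the proportion of pure strategy equilibria in generic games. *Mathematics of Operations Research*, 18, 548–552.

Höfer, F., Soner, H. M., & Yılmaz, A. (2025). Markov perfect equilibria in discrete finite-player and mean-field games. arXiv:2507.04540.

Kohlberg, E., & Mertens, J.-F. (1986). On the strategic stability of equilibria. *Econometrica*, 54, 1003–1037.

Lemke, C. E., & Howson, J. T. (1964). Equilibrium points of bimatrix games. *Journal of the Society for Industrial and Applied Mathematics*, 12, 413–423.

Nash, J. F. (1951). Non-cooperative games. *Annals of Mathematics*, 54, 286–295.

Takahashi, M. (1964). Equilibrium points of stochastic non-cooperative n-person games. *Journal of Science of the Hiroshima University, Series A-I*, 28, 95–99.

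Zinkevich, M. A. (n.d.). *Generalized Symmetry in Stochastic Games.* Computer Science Department, Carnegie Mellon University.

Zinkevich, M., & Balch, T. (2001). Symmetry in Markov decision processes and its implications for single agent and multiagent learning. *Eighteenth International Conference on Machine Learning.*
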